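# Limits of Robust Variable Selection Criteria for the $L_1$-Penalized Density Power Divergence Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal and Ghosh (2019) tune the penalized minimum density power divergence estimator by robust versions of $C_p$ and AIC. We determine how far such criteria can be improved, for the $L_1$ penalty and Gaussian predictors with $p\to\infty$ and $p/n\to0$. With normal errors, a sparse signal and a well-conditioned design, both criteria keep a positive fraction of the irrelevant predictors, for every robustness parameter $\alpha>0$. For independent predictors we find this fraction exactly. It is 16% and 57%, respectively, at $\alpha=0.4$, and it reaches one at $\alpha\approx2.11$ and $\alpha\approx1.22$.

For independent predictors we then prove a lower bound for all nondegenerate criteria that add a non-random, nondecreasing penalty on the model size to a smooth, additive, robust measure of fit. If such a criterion is asymptotically efficient at normal errors, then some contamination of any small proportion $\tau$ makes it keep a fraction at least $\exp(-C/\tau^2)$ of the predictors when none is relevant. We construct a criterion attaining this order. Efficient recalibrations of the two original criteria attain only $\exp\{-\Theta(1/\tau)\}$. A penalty estimated from the residuals escapes the bound.

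**MSC2010 subject classifications**: 62J07, 62F35.

## 1 Introduction

We study whether a robust information criterion can be trusted to choose the regularization parameter of a robust penalized regression. The choice matters most when there are many irrelevant predictors, since penalization helps only if most of them are removed.

The density power divergence (DPD) of Basu et al. (1998) gives an estimator whose robustness is governed by a parameter $\alpha>0$. Ghosh and Basu (2013) developed it for regression, and Ghosh and Majumdar (2020) proved oracle properties of penalized versions for suitable regularization parameters. Mandal and Ghosh (2019) proposed to select that parameter by a robust $C_p$ statistic ($RC_p$) or a robust AIC (RAIC). They derived both in fixed dimension and recommended them for high-dimensional data.

Robust criteria go back to Ronchetti (1985) and Ronchetti and Staudte (1994). Versions based on the DPD were given by Mattheou et al. (2009) and Kurata and Hamada (2018). These derivations also keep the dimension fixed, where AIC-type tuning is known to overfit with positive probability (Wang et al., 2007). In growing dimension, Bellec and Shen (2022) justify a tuning criterion with a data-dependent correction for convex robust losses. The DPD loss is not convex, and we know of no earlier lower bound covering a whole class of robust criteria.

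We obtain three results for the $L_1$ penalty and Gaussian predictors, with $p\to\infty$ and $p/n\to0$.

1. Under normal errors, a sparse signal and a well-conditioned design, $RC_p$ and RAIC keep a positive fraction of all predictors. The ratio of their loss to the best loss on the path diverges.
2. For independent predictors, another smooth additive measure of fit or another non-random nondecreasing penalty cannot fully cure this. For a nondegenerate criterion, efficiency at the normal model forces the same failure under arbitrarily small contamination.
3. In the same setting, an explicit criterion attains the order of the lower bound, and an estimated penalty removes the failure.

Several ingredients are borrowed. The soft-thresholding calculus is that of Donoho and Johnstone (1995), and our notion of efficiency follows Shibata (1981). Estimated penalties are due to Takeuchi (1976); see also Burman and Nolan (1995) and Konishi and Kitagawa (1996). The idea of a minimal penalty is that of Birgé and Massart (2007). For nested least squares the minimal penalty is half the efficient one, so a small calibration error is harmless. On the path studied here the two coincide.

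Sections 2 and 3 give the model and the criteria. Section 4 expands a general criterion along the path, and Section 5 contains the main results. Numerical values and concluding remarks follow in Sections 6 and 7. All proofs are in the supplementary materials.

## 2 Classical Penalized Regression

Consider the model without intercept
$$y_i=x_i^T\beta+\epsilon_i,\qquad i=1,\dots,n .$$
Let $\Phi$ be the standard normal law and $\varphi$ its density, and let $Z\sim\Phi$. We write $F(f)=\int f\,dF$ and $\|b\|_\Sigma^2=b^T\Sigma b$. The following conditions hold throughout.

- **(C1)** The $x_i$ are independent $N_p(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/\Lambda,\Lambda]$ for a fixed $\Lambda$. Moreover, $p\to\infty$ and $p/n\to0$.
- **(C2)** The errors are independent of each other and of the predictors, with a fixed law $G=(1-\tau)\Phi+\tau H$.

We use two kinds of signal.

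- **(S)** $\beta$ is non-random, has $o(p)$ nonzero entries, and satisfies $\|\beta\|_1=o(\sqrt n)$.
- **(D$_\omega$)** The variables $\sqrt n\beta_j/s_G$ are independent $N(0,\omega^2)$, and independent of the predictors and errors. Here $s_G$ is the scale defined in Lemma 1. The case $\omega=0$ is $\beta=0$.

Let $\eta_t(x)=\operatorname{sign}(x)(|x|-t)_+$, applied coordinatewise to vectors. For $\nu=P(|Z|>z)\in[0,1]$, put $J(\nu)=E\eta_z(Z)^2$. Differentiation gives
$$J'(\nu)=2m(z),\qquad m(z)=1-\frac{z\,P(Z>z)}{\varphi(z)}=\int_0^\infty xe^{-zx-x^2/2}dx .$$
So $J$ is strictly convex, with $J'(0)=0$ and $J'(1)=2$. Define
$$\Pi(\delta)=\operatorname*{argmin}_{0\le\nu\le1}\{J(\nu)-2\delta\nu\}.$$
Then $\Pi(\delta)=0$ for $\delta\le0$ and $\Pi(\delta)=1$ for $\delta\ge1$. In between, $\Pi(\delta)=P(|Z|>z)$, where $m(z)=\delta$. Since $m(z)\sim z^{-2}$ as $z\to\infty$,
$$\log\Pi(\delta)\sim-\frac1{2\delta}\qquad(\delta\downarrow0).\tag{1}$$

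To see the role of $\Pi$, take the ordinary LASSO with an orthonormal design and standard normal errors. An irrelevant predictor that is kept with probability $\nu$ changes the expected residual sum of squares by $J(\nu)-2\nu$. With a charge $c$ per predictor, the expected criterion is smallest at $\nu=\Pi(1-c/2)$. This is zero for Mallows's value $c=2$ and positive for every smaller value.

## 3 Robust Penalized Regression

Fix $\alpha>0$ and put $\kappa=\alpha(1+\alpha)^{-3/2}$,
$$w(u)=e^{-\alpha u^2/2},\qquad\psi(u)=uw(u),\qquad\chi(u)=\kappa-(1-u^2)w(u).$$
Up to a positive constant factor, the DPD loss is
$$L_n(b,s)=\frac1n\sum_{i=1}^n\rho(y_i-x_i^Tb,s),\qquad\rho(r,s)=\frac{\kappa-w(r/s)}{\alpha s^\alpha}.$$
Note that $\partial_r\rho=s^{-\alpha-1}\psi(r/s)$ and $\partial_s\rho=-s^{-\alpha-1}\chi(r/s)$.

For $\lambda\ge0$, let $(\hat\beta_\lambda,\hat\sigma_\lambda)$ be any global minimizer of $L_n(b,s)+\lambda\|b\|_1$. Denote its residuals by $r_{\lambda i}$, its support by $\hat{\mathcal A}_\lambda$, and the fraction of predictors it keeps by $\hat\nu_\lambda=|\hat{\mathcal A}_\lambda|/p$. All limits of random quantities are in probability.

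**Lemma 1.** *There is $\tau_0(\alpha)>0$ such that the following hold for $\tau\le\tau_0$ and every $H$.*

1. *The function $(d,s)\mapsto E\rho(\epsilon_1+dZ,s)$ has a unique minimizer $(0,s_G)$, and $|s_G-1|\le C_\alpha\tau$. If $G(\chi)=0$, then $s_G=1$.*
2. *With probability tending to one, the estimator exists for all $\lambda\ge0$.*
3. *Pairs with $L_n(b,s)\le L_n(\beta,s_G)+o_P(1)$ satisfy $\|b-\beta\|+|s-s_G|\to0$ uniformly.*
4. *If $G=\Phi$, then uniformly in $\lambda$,*
$$\frac{\hat\sigma_\lambda^2}{1+\|\hat\beta_\lambda-\beta\|_\Sigma^2}\to1,\qquad\frac1n\sum_iw(r_{\lambda i}/\hat\sigma_\lambda)\to(1+\alpha)^{-1/2}.$$

We measure a fit by its normalized prediction loss
$$\ell(\lambda)=\frac{n\|\hat\beta_\lambda-\beta\|_\Sigma^2}{p\,s_G^2}.$$

Call a smooth function $f(u,s)$ *regular* if $(1+|u|)^j\partial_u^j\partial_s^kf$ is bounded, for $s$ near one, for all $j,k\ge0$. An *additive criterion* is
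$$T(\lambda)+P_n(|\hat{\mathcal A}_\lambda|),\qquad T(\lambda)=\sum_{i=1}^nK\Big(\frac{r_{\lambda i}}{\hat\sigma_0},\frac{\hat\sigma_\lambda}{\hat\sigma_0}\Big).\tag{2}$$
Here $K$ is even in its first argument, and $\partial_uK$ and $\partial_sK$ are regular. The penalty $P_n$ is any non-random nondecreasing function with $P_n(0)=0$. The scale $\hat\sigma_0$ is that of the full model; multiplying it by a bias correction tending to one changes nothing below.

The selected $\hat\lambda$ minimizes the criterion over $\lambda\ge0$, up to an $o(p)$ tolerance. We write $\hat\nu=\hat\nu_{\hat\lambda}$.

The first criterion of Mandal and Ghosh is
$$RC_p=n\hat\sigma_\lambda^2/\hat\sigma_0^2-n+2|\hat{\mathcal A}_\lambda|.$$
We read their $n\hat\sigma$, which estimates a residual sum of squares, as $n\hat\sigma^2$. Apart from the constant $-n$, this is (2) with
$$K(u,s)=s^2,\qquad P_n(k)=ck,\qquad c=2.\tag{3}$$

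Their RAIC is $-(1+1/\alpha)\sum_i f_i^\alpha$ plus a trace term, where $f_i$ is the fitted normal density at $y_i$. After multiplication by $(2\pi)^{\alpha/2}\hat\sigma_0^\alpha/(1+\alpha)$, it corresponds to
$$K(u,s)=-\frac{w(u/s)}{\alpha s^\alpha},\qquad c=\frac{(1+\alpha)^{1/2}}{(1+2\alpha)^{3/2}}.\tag{4}$$
More precisely, the rescaled trace in their Theorem 3 is nonnegative. At consistent fits it equals $\{c+o_P(1)\}(1+C\lambda^2)|\hat{\mathcal A}_\lambda|+O_P(1)$, with a constant $C\ge0$. Theorem 2 below applies to this full expression.

The class (2) also contains the divergence itself, $K=\rho$, and smooth criteria of Ronchetti's type with a penalty computed at the normal model.

## 4 Asymptotic Expansion of the Criteria

Let $F$ be the law of $\epsilon_1/s_G$. Write $K'=\partial_uK(\cdot,1)$ and $\dot K=\partial_sK(\cdot,1)$, and define
$$g=K'+\frac{F(\dot K)}{F(u\chi')}\chi',\qquad A=\frac{F(g')}2,\qquad B=\frac{F(\psi g)}{F(\psi')},\qquad v=\frac{F(\psi^2)}{F(\psi')^2}.\tag{5}$$
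We write $A_0,B_0,g_0,v_0$ for the values at $G=\Phi$.

By Lemma 1, every regular $f$ satisfies
$$F(f)=\Phi(f)+O(\tau)\quad\text{uniformly in }H.\tag{6}$$
We take $\tau_0$ small enough that the denominators in (5) are positive. The criterion is called *nondegenerate* if $A_0>0$, which says that its measure of fit worsens when the coefficients are displaced slightly from the truth.

**Theorem 1.** *Let $\Sigma=I$ and $\tau\le\tau_0$, and assume (D$_\omega$). Put*
$$R_\omega(\nu)=(v+\omega^2)J(\nu)-2\omega^2\nu+\omega^2 .$$
*There is a random variable $T_*$, free of $\lambda$, such that uniformly in $\lambda\ge0$,*
$$\ell(\lambda)=R_\omega(\hat\nu_\lambda)+o_P(1),\qquad\frac{T(\lambda)-T_*}p=A\,\ell(\lambda)-B\,\hat\nu_\lambda+o_P(1).$$
*Every $\nu\in[0,1]$ is the limit of $\hat\nu_\lambda$ along some sequence of values of $\lambda$. The path contains the zero fit with probability tending to one.*

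Thus $B$ is the correct charge per predictor. Putting $K=u^2$ formally in (5) gives $B_0=2$, in agreement with the degrees of freedom found by Mandal and Ghosh. Replacing the residual sum of squares by $n\hat\sigma_\lambda^2$ changes this constant.

## 5 Robust Model Selection Criteria

### 5.1 The robust $C_p$ statistic and the robust AIC

At the normal model, $v_0=(1+\alpha)^3/(1+2\alpha)^{3/2}>1$. Put
$$q=\frac{3\alpha^2}{(2+\alpha^2)(1+2\alpha)},\qquad\delta_{RC_p}=1+q-\frac1{v_0},\qquad\delta_{RAIC}=1+\frac{\alpha q}{1+\alpha}-\frac1{(1+\alpha)^2}.$$
Both values of $\delta$ are positive for every $\alpha>0$.

**Theorem 2.** *Let $G=\Phi$, assume (S), and select $\hat\lambda$ by $RC_p$ or RAIC.*

1. *There is $c_0(\alpha,\Lambda)>0$ such that $P\{\hat\nu\ge c_0,\ \ell(\hat\lambda)\ge c_0\}\to1$, whereas $\inf_\lambda\ell(\lambda)\to0$.*
2. *If $\Sigma=I$, then $\hat\nu\to\Pi(\delta)$ and $\ell(\hat\lambda)\to v_0J(\Pi(\delta))$, with $\delta=\delta_{RC_p}$ or $\delta_{RAIC}$ respectively.*
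3. *If $\Sigma=I$, then $\hat\nu\to1$ if and only if $\alpha\ge\alpha^*$. For $RC_p$, $\alpha^*\approx2.11$ is the positive root of*
$$3\alpha^2(1+\alpha)^3=(2+\alpha^2)(1+2\alpha)^{5/2}.$$
*For RAIC, $\alpha^*\approx1.22$ is the positive root of $3\alpha^4+\alpha^3-\alpha^2-4\alpha-2$.*

The selected estimator therefore has prediction error of order $p/n$, the same order as the unpenalized fit, although there are no outliers.

### 5.2 A lower bound for all additive criteria

In the rest of this section $\Sigma=I$. Call a criterion *efficient* if $\ell(\hat\lambda)/\inf_\lambda\ell(\lambda)\to1$ under $G=\Phi$ and (D$_\omega$), for every $\omega>0$. This requirement determines the penalty to first order.

**Theorem 3.** *A nondegenerate additive criterion is efficient if and only if*
$$P_n(\lfloor\nu p\rfloor)/p\to B_0\nu\qquad\text{for every }\nu\in[0,1).$$
*In that case, for $\beta=0$, every $H$, and all $\tau$ below a positive constant depending on $\alpha$ and $K$,*
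$$\hat\nu\to\Pi(\delta_G),\qquad\ell(\hat\lambda)\to vJ(\Pi(\delta_G)),\qquad\delta_G=\frac{B-B_0}{2Av}.$$

The worst limiting fraction of false selections is therefore the same for all efficient penalties. Denote it by $\Pi_K(\tau)=\sup_H\Pi(\delta_G)$. The only remaining freedom is the function $K$, and no choice of it makes this fraction zero.

**Theorem 4.** *The following hold for all sufficiently small $\tau>0$. The range of $\tau$ and the positive constants $C_1,C_2$ depend only on $\alpha$ and $K$.*

1. *Every nondegenerate $K$ satisfies $\Pi_K(\tau)\ge\exp(-C_1/\tau^2)$. A single symmetric $H$, depending on $\alpha$ and $K$, gives this bound.*
2. *The function*
$$K^*(u,s)=-\frac{w(u)}\alpha-(s-1)\frac{\Phi(u\chi')}{\Phi(\psi\chi')}\Big\{\psi(u)^2-\frac{\Phi(\psi^2)}{\Phi(\psi')}\psi'(u)\Big\}$$
*is nondegenerate, is efficient with $P_n(k)=k\,\Phi(\psi^2)/\Phi(\psi')$, and satisfies $\Pi_{K^*}(\tau)\le\exp(-C_2/\tau^2)$.*
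3. *For $K$ as in (3) or (4), and for $K=\rho$,*
$$\exp(-C_1/\tau)\le\Pi_K(\tau)\le\exp(-C_2/\tau).$$

These fractions are very small when $\tau$ is small. However, they do not decrease with $n$ or $p$. The prediction error stays of order $p/n$ while a fit with zero error lies on the path.

### 5.3 An estimated penalty

Theorem 4 needs the penalty to be non-random. Let $\hat B$ be given by (5), with $F$ replaced by the empirical law of the standardized residuals $r_{0i}/\hat\sigma_0$.

**Corollary 1.** *Let $K$ be nondegenerate and $\tau$ sufficiently small, and let $\hat\lambda$ minimize $T(\lambda)+\hat B|\hat{\mathcal A}_\lambda|$. Under (D$_\omega$), for every $H$ and $\omega\ge0$, we have $\ell(\hat\lambda)-\inf_\lambda\ell(\lambda)\to0$. If $\beta=0$, then $\hat\nu\to0$.*

For $RC_p$, this replaces the constant 2 by $2\,\overline{\psi\chi'}/(\overline{\psi'}\;\overline{u\chi'})$, where bars denote averages over those residuals.

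## 6 Numerical Values

Table 1 evaluates the formulas of Theorem 2. It is not based on simulation.

| $\alpha$ | Correct charge $B_0$ for $RC_p$ | $\delta_{RC_p}$ | Kept by $RC_p$ | $\delta_{RAIC}$ | Kept by RAIC |
|---|---|---|---|---|---|
| 0.2 | 2.17 | 0.083 | 0.2% | 0.313 | 27% |
| 0.4 | 2.55 | 0.243 | 16% | 0.525 | 57% |
| 0.5 | 2.78 | 0.329 | 29% | 0.611 | 67% |
| 1.0 | 4.11 | 0.684 | 75% | 0.917 | 94% |

*Table 1: Limiting percentage of irrelevant predictors kept, for normal errors and independent predictors.*

Mandal and Ghosh use $\alpha=0.4$ in their data analysis. In simulations with $\alpha=0.2$ they report specificities of about 80–100% for $RC_p$ and 40–80% for RAIC. That experiment lies outside our assumptions, but it orders the two criteria as Table 1 does.

## 7 Conclusion

On the $L_1$ path with Gaussian predictors, $RC_p$ and RAIC charge too little per predictor, and any fixed shortfall costs sparsity. Correcting the constant makes them efficient at the normal model with independent predictors. No nondegenerate additive criterion keeps that efficiency and also remains sparse throughout a contamination neighborhood. Estimating the penalty achieves both.

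The exact fractions and Theorem 4 are proved for independent Gaussian predictors. We have not treated nonconvex penalties or $p$ proportional to $n$.

# Supplementary Materials

We have $\chi'(u)=u(2+\alpha-\alpha u^2)w(u)$ and $\Phi(u^{2k}w^j)=(2k-1)!!\,(1+j\alpha)^{-k-1/2}$. Together with Gaussian integration by parts, these give $\Phi(\chi)=0$ and
$$\begin{aligned}\Phi(\psi')&=(1+\alpha)^{-3/2},&\Phi(\chi'')=\Phi(u\chi')&=(2+\alpha^2)(1+\alpha)^{-5/2},\\ \Phi(\psi^2)&=(1+2\alpha)^{-3/2},&\Phi(\psi\chi')&=2(1+\alpha+\alpha^2)(1+2\alpha)^{-5/2}.\end{aligned}\tag{A.1}$$
We abbreviate "with probability tending to one" by w.h.p.

### Proof of Lemma 1

Put $M_G(d,s)=Ew\{(\epsilon_1+dZ)/s\}$ and $L_G=(\kappa-M_G)/(\alpha s^\alpha)$. Then
$$M_\Phi(d,s)=s\{s^2+\alpha(1+d^2)\}^{-1/2},\qquad|M_G-M_\Phi|\le\tau.$$
The function $w$ is a mixture of indicators of intervals, and half-spaces in $\mathbb R^{p+1}$ have VC dimension $p+2$. The VC inequality gives
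$$\sup_{h,s}\Big|\frac1n\sum_iw\Big(\frac{\epsilon_i-x_i^Th}s\Big)-M_G(\|h\|_\Sigma,s)\Big|\to0.\tag{A.2}$$

Suppose that $M\le1$ and $|M-M_\Phi|\le\kappa/2$, and fix $a>0$. The inequality $(\kappa-M)/(\alpha s^\alpha)\le-a$ bounds $s$ from above. It also forces $M_\Phi>\kappa/2$, which bounds $s/\sqrt{1+d^2}$ from below. So it confines $(d,s)$ to a compact subset of $\mathbb R\times(0,\infty)$ that depends only on $a$ and $\alpha$. For small $\tau$ this applies to $L_G$. By (A.2) it also applies w.h.p. to $L_n$, with $d=\|b-\beta\|_\Sigma$.

The DPD is nonnegative and vanishes only for equal densities (Basu et al., 1998). Hence $L_\Phi(d,\cdot)$ is uniquely minimized at $s=\sqrt{1+d^2}$, with value
$$-\alpha^{-1}(1+\alpha)^{-3/2}(1+d^2)^{-\alpha/2}.$$
So $(0,1)$ is the unique minimizer of $L_\Phi$. The Hessian there is $\operatorname{diag}\{\Phi(\psi'),\Phi(u\chi')\}$, which is positive definite.

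On compact sets, $L_G-L_\Phi$ and its first two derivatives are $O(\tau)$, uniformly in $H$. For small $\tau$, therefore, all minimizers of $L_G$ lie in a fixed ball around $(0,1)$ on which $L_G$ is strongly convex. The minimizer is thus unique and within $O(\tau)$ of $(0,1)$. It has $d=0$ because $L_G$ is even in $d$. If $G(\chi)=0$, then $(0,1)$ is stationary and so is the minimizer. This proves part 1.

By (A.2), the penalized objective is w.h.p. negative at $b=0$, $s^2=1+\|\beta\|_\Sigma^2$, for all $\lambda$. Compactness gives part 2. Compactness, uniqueness and (A.2) give part 3.

For part 4, the ratio $\hat\sigma_\lambda/(1+\|\hat\beta_\lambda-\beta\|_\Sigma^2)^{1/2}$ minimizes a function $u\mapsto u^{-\alpha}\{\kappa-M_\Phi(0,u)+o_P(1)\}$. The error is uniform in $u$ and $\lambda$. The same compactness argument shows that the ratio tends to one, and (A.2) then gives the second limit. ∎

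### A local expansion

Dividing the responses by $s_G$ rescales the fits and $\lambda$, and leaves the values of the criterion unchanged. So we may assume that the errors have law $F$ and that $s_G=1$. Put
$$S_f=n^{-1/2}\sum_ix_if(\epsilon_i),\qquad U=S_\psi/F(\psi'),\qquad W=S_g,$$
$$\theta=\sqrt n\beta,\qquad D=\sqrt n(\hat\beta_\lambda-\beta),\qquad t=\sqrt n\lambda/F(\psi').$$
Given the errors, $(U,W)$ is exactly centered Gaussian. It has $\operatorname{Var}U=v_n\Sigma$ and $\operatorname{Cov}(U,W)=B_n\Sigma$, where $v_n\to v$ and $B_n\to B$. The variance of $W$ is also a convergent multiple of $\Sigma$.

Call a fit *consistent* if $\|\hat\beta_\lambda-\beta\|+|\hat\sigma_\lambda-1|\to0$. The value of $\lambda$ may depend on the data. By Lemma 1, the fit at $\lambda=0$ is consistent.

**Lemma 2.** *There is $T_*$, free of $\lambda$, such that consistent fits satisfy*
$$U+e-\Sigma D\in t\,\partial\|\theta+D\|_1,\qquad\|e\|=o_P(1)(\sqrt p+\|D\|),\tag{A.3}$$
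$$T(\lambda)-T_*=A\|D\|_\Sigma^2-D^TW+o_P(1)(p+\|D\|^2).\tag{A.4}$$
*Both hold uniformly in $\lambda$ if the consistency is uniform.*

*Proof.* Let $f(u,\zeta)$ be smooth and bounded, with all derivatives bounded, for $\zeta$ in a ball around $\zeta_0=(1,1)$. Write $f_0=f(\cdot,\zeta_0)$, and let $\varepsilon_n\downarrow0$. We claim that, uniformly over $\|h\|+\|\zeta-\zeta_0\|\le\varepsilon_n$,
$$\Big\|n^{-1/2}\sum_ix_if(\epsilon_i-x_i^Th,\zeta)-S_{f_0}+F(f_0')\sqrt n\,\Sigma h\Big\|=o_P(1)(\sqrt p+\sqrt n\|h\|).\tag{A.5}$$
There are three errors to control.

First, each coordinate of $S_{f(\cdot,\zeta)}$ and of its $\zeta$-derivatives has a bounded second moment. The Sobolev inequality on the ball, applied coordinatewise, gives $E\sup_\zeta\|\nabla_\zeta S_{f(\cdot,\zeta)}\|^2=O(p)$. Hence $\|S_{f(\cdot,\zeta)}-S_{f_0}\|=O_P(\varepsilon_n\sqrt p)$.

Second, $n^{-1}\sum_if_0'(\epsilon_i)x_ix_i^T-F(f_0')\Sigma\to0$ in operator norm. This follows from Bernstein's inequality on a $1/4$-net of the sphere with at most $9^p$ points.

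Third, put $d_i=x_i^Th$. The remainders $\Delta_i=f(\epsilon_i-d_i,\zeta)-f(\epsilon_i,\zeta)+f_0'(\epsilon_i)d_i$ satisfy
$$|\Delta_i|\le C|d_i|\{\min(1,|d_i|)+\varepsilon_n\}.$$
Any fixed $k$ rows of the design matrix $X$ have operator norm at most $\sqrt\Lambda(\sqrt k+\sqrt p+x)$, except with probability $e^{-x^2/2}$. In particular, $\|X\|\le2\sqrt{\Lambda n}$ w.h.p. So at most $k=\lceil4\Lambda n\varepsilon_n\rceil$ indices have $|d_i|>\sqrt{\varepsilon_n}$.

A union bound with $x^2=4k\log(en/k)$ shows that all submatrices with $k$ rows have norm $o(\sqrt n)$ w.h.p. Treating these indices and the others separately gives $\|\Delta\|=o_P(1)\sqrt n\|h\|$. The same bound then holds for $n^{-1/2}\|X^T\Delta\|$. This proves (A.5).

Applying (A.5) to $f=s^{-\alpha-1}\psi(u/s)$ in the subgradient equation for $\hat\beta_\lambda$ gives (A.3).

Now let $\Gamma(u,\zeta)$ satisfy $\partial_u\Gamma=f$. Integrating (A.5) along the segment from $0$ to $h=D/\sqrt n$ gives
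$$\sum_i\{\Gamma(r_{\lambda i},\zeta)-\Gamma(\epsilon_i,\zeta)\}\doteq Q_{f_0}:=\tfrac12F(f_0')\|D\|_\Sigma^2-D^TS_{f_0}.\tag{A.6}$$
Here $\doteq$ means equality up to $o_P(1)(p+\|D\|^2)$.

Since $F(\chi)=0$ and $F(u\chi')>0$, the equation $\sum_i\chi(\epsilon_i/s)=0$ has w.h.p. a root $\tilde\sigma\to1$. The scale equation is $\sum_i\chi(r_{\lambda i}/\hat\sigma_\lambda)=0$. So (A.6) and the mean value theorem give
$$n(\hat\sigma_\lambda-\tilde\sigma)\doteq Q_{\chi'}/F(u\chi').$$

Set $T_*=\sum_iK(\epsilon_i/\hat\sigma_0,\tilde\sigma/\hat\sigma_0)$. Regularity allows us to apply (A.6) to $\Gamma(u,s,s')=K(u/s',s/s')$. With the mean value theorem in $s$, we obtain
$$T(\lambda)-T_*\doteq Q_{K'}+F(\dot K)\,n(\hat\sigma_\lambda-\tilde\sigma)\doteq Q_g,$$
which is (A.4). ∎

### Proof of Theorem 1

Since $\|\beta\|\to0$, every $\lambda$ satisfies
$$L_n(\hat\beta_\lambda,\hat\sigma_\lambda)\le L_n(0,1)=L_n(\beta,1)+o_P(1).$$
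By Lemma 1 the whole path is uniformly consistent. With $\Sigma=I$, relation (A.3) reads $\theta+D=\eta_t(\theta+U+e)$. Thus $\|D\|\le2\|\theta\|+\|U\|+\|e\|$. It follows that $\|D\|=O_P(\sqrt p)$ and $\|e\|=o_P(\sqrt p)$, uniformly in $\lambda$.

The empirical law of $(\theta_j,U_j+e_j,W_j)_{j\le p}$ therefore converges, uniformly in $\lambda$, in quadratic Wasserstein distance. Its limit is the law of a centered Gaussian vector $(\theta^*,U^*,W^*)$. Here $\theta^*\sim N(0,\omega^2)$ is independent of the other two coordinates, $\operatorname{Var}U^*=v$, and $\operatorname{Cov}(U^*,W^*)=B$.

Put $Y=\theta^*+U^*$ and $\nu(t)=P(|Y|>t)$. The law of $Y$ is continuous, so $\hat\nu_\lambda-\nu(t)\to0$ uniformly. Each $\eta_t$ is 1-Lipschitz and vanishes at zero. Hence, uniformly in $\lambda$,
$$\|D\|^2/p=E\{\eta_t(Y)-\theta^*\}^2+o_P(1),\qquad D^TW/p=E\{\eta_t(Y)W^*\}+o_P(1).$$

Gaussian integration by parts gives $E\theta^*\eta_t(Y)=\omega^2\nu(t)$ and $EW^*\eta_t(Y)=B\nu(t)$. Also, $E\eta_t(Y)^2=(v+\omega^2)J(\nu(t))$. Both expansions now follow from (A.4) and the uniform continuity of $J$.

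Fixed values of $t$ give every $\nu\in(0,1]$. The value $t=p$ gives the zero fit w.h.p. ∎

### Proof of Theorem 2

**Constants.** For (3), formulas (5) and (A.1) give $A=1$ and $B=2v(1+q)$. For (4), we have $K'=\psi$ and $\Phi(\dot K)=\kappa$, so that
$$2A=(1+\alpha)^{-1/2},\qquad B=v(1+\alpha)^{-3/2}(1+\alpha+\alpha q),\qquad c=v(1+\alpha)^{-5/2}.$$
In both cases $(B-c)/(2Av)$ equals the stated $\delta$. In particular, $B>c$.

**The selected fit.** Put $d_\lambda=\|\hat\beta_\lambda-\beta\|_\Sigma$. By part 4 of Lemma 1, $T(\lambda)/n$ equals
$$1+d_\lambda^2\qquad\text{or}\qquad-\alpha^{-1}(1+\alpha)^{-1/2}(1+d_\lambda^2)^{-\alpha/2},$$
up to a factor $1+o_P(1)$ that is uniform in $\lambda$. Both expressions increase strictly with $d_\lambda$. The penalty is nonnegative, and it is $O_P(p)=o_P(n)$ at $\lambda=0$. So the selected fit is consistent.

At $\lambda=0$, (A.3) gives $\|D\|=O_P(\sqrt p)$. Comparing (A.4) at $\hat\lambda$ and at $0$ gives the same bound at $\hat\lambda$. Define
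$$V=A\|D\|_\Sigma^2-D^TW+c|\hat{\mathcal A}_\lambda|.$$
Apart from a term free of $\lambda$, the criterion at $\hat\lambda$ is at least $V-o_P(p)$.

**Fits with fixed $t$.** Here $\lambda\|\beta\|_1\to0$, so the fit is consistent by Lemma 1. From (A.3), $\|\Sigma D\|\le\|U\|+\|e\|+t\sqrt p$, and hence $\|D\|=O_P(\sqrt p)$. Apart from the same term free of $\lambda$, the criterion equals $V+o_P(p)$.

Let $\mathcal A$ be the support of $\beta$. Changing $e$ by at most $2t$ in each coordinate of $\mathcal A$ turns (A.3) into $U+e-\Sigma D\in t\,\partial\|D\|_1$, still with $\|e\|=o_P(\sqrt p)$. By strong convexity,
$$\|D-D^0\|=o_P(\sqrt p),\qquad D^0=\operatorname*{argmin}_d\big\{\tfrac12\|d\|_\Sigma^2-U^Td+t\|d\|_1\big\}.\tag{A.7}$$

**Part 2.** Let $\Sigma=I$. Outside $\mathcal A$ we have $D_j=\eta_t(U_j+e_j)$. Also, $\|U_{\mathcal A}\|+\|W_{\mathcal A}\|=o_P(\sqrt p)$. The calculation in Theorem 1 then gives, both at $\hat\lambda$ and at fixed $t$,
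$$\ell(\lambda)=\|D_{\mathcal A}\|^2/p+vJ(\hat\nu_\lambda)+o_P(1),$$
$$V/p=A\|D_{\mathcal A}\|^2/p+Av\{J(\hat\nu_\lambda)-2\delta\hat\nu_\lambda\}+o_P(1).$$
For fixed $t$, (A.7) gives $\|D_{\mathcal A}\|^2/p\to0$, and we can choose $t$ so that $\hat\nu_\lambda\to\Pi(\delta)$. Comparison with this fit and strict convexity of $J$ force $\hat\nu\to\Pi(\delta)$. They also force $\|D_{\mathcal A}\|^2/p\to0$ at $\hat\lambda$.

**Part 3.** We have $\delta_{RC_p}\ge1$ exactly when $qv_0\ge1$. The product $qv_0$ runs from $0$ to $\infty$, and
$$\frac{d}{d\alpha}\log(qv_0)=\frac4{\alpha(2+\alpha^2)}+\frac{\alpha-2}{(1+\alpha)(1+2\alpha)}>0,$$
because $\alpha(2-\alpha)\le1$. The inequality $\delta_{RAIC}\ge1$ rearranges to $3\alpha^4+\alpha^3-\alpha^2-4\alpha-2\ge0$. This polynomial has one positive root, by Descartes' rule.

**Part 1.** Fix $t>0$, condition on the errors, and let $k_0$ be the number of nonzero entries of $D^0$. We first show that
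$$|\hat{\mathcal A}_\lambda|\le k_0+o_P(p).\tag{A.8}$$
Suppose that $j\in\hat{\mathcal A}_\lambda\setminus\mathcal A$ and $D_j^0=0$. Then $|(U+e-\Sigma D)_j|=t$. By (A.7), for any $\varepsilon>0$, all but $o_P(p)$ such indices satisfy
$$t-\varepsilon\le|(U-\Sigma D^0)_j|\le t.$$
When $D_j^0=0$, the vector $D^0$ solves the problem without coordinate $j$, and that solution is a function of $U_{-j}$. Given $U_{-j}$, the variable $U_j$ is Gaussian with variance at least $v_n/\Lambda$. So the expected number of indices with $D_j^0=0$ that satisfy the last display is $O(\varepsilon p)$. This proves (A.8).

Next, $f(z)=\Sigma^{1/2}D^0$ is the LASSO fit for the design $\Sigma^{1/2}$ and the response $z=\Sigma^{-1/2}U\sim N(0,v_nI)$. It vanishes at zero, is 1-Lipschitz, and has divergence $k_0$ almost everywhere (Zou et al., 2007). For Lipschitz $f$, Theorem 2.1 of Bellec and Zhang (2021) states that
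$$E\{z^Tf(z)-v_n\operatorname{div}f(z)\}^2=v_nE\|f(z)\|^2+v_n^2E\operatorname{tr}\{(\nabla f(z))^2\}.$$
The right side is at most $2v_n^2p$, so $U^TD^0=vk_0+o_P(p)$.

The vector $W-(B_n/v_n)U$ is centered and independent of $U$, so $W^TD^0=(B/v)U^TD^0+o_P(p)$. With (A.7) and (A.8), we get
$$V\le A\|D^0\|_\Sigma^2-\frac{B-c}v\,U^TD^0+o_P(p).\tag{A.9}$$

The optimality conditions for $D^0$ give $\|D^0\|_\Sigma^2=U^TD^0-t\|D^0\|_1$ and $|(\Sigma D^0)_j|\ge|\eta_t(U_j)|$. In particular, $\|D^0\|_\Sigma^2\le\sum_j|D_j^0|\,|\eta_t(U_j)|$. The Cauchy–Schwarz inequality and $|\eta_t|\le1+|\eta_{t+1}|$ then yield
$$\Lambda^{-1}\|\eta_t(U)\|^2\le\|D^0\|_\Sigma^2\le\Lambda\|\eta_t(U)\|^2,\tag{A.10}$$
$$\|D^0\|_\Sigma^2\le2\|D^0\|_1+\Lambda\|\eta_{t+1}(U)\|^2.\tag{A.11}$$
By the Gaussian Poincaré inequality, $\|\eta_t(U)\|^2/p\to a(t):=E\eta_t(\sqrt vZ)^2>0$. Since $a(t)\to0$ as $t\to\infty$, (A.7) and (A.10) give $\inf_\lambda\ell(\lambda)\to0$.

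Also, $a(t+1)/a(t)\to0$. Fix $t$ so large that this ratio is below $1/(2\Lambda^2)$ and $(B-c)t>4Av$. Then (A.10) and (A.11) give, w.h.p.,
$$\|D^0\|_\Sigma^2\le4\|D^0\|_1\le(4/t)\,U^TD^0.$$
By (A.9) and (A.10), $V\le-2c_1p$ w.h.p. for some $c_1>0$. Consequently, the selected fit satisfies w.h.p.
$$A\|D\|_\Sigma^2-D^TW\le-c_1p.\tag{A.12}$$
Since $\|W\|^2/p$ converges, (A.12) bounds $\ell(\hat\lambda)$ away from zero.

Finally, $D$ is supported on $\mathcal I=\hat{\mathcal A}_{\hat\lambda}\cup\mathcal A$. So (A.12) forces $\|W_{\mathcal I}\|^2\ge4Ac_1p/\Lambda$. On the other hand, $\|W_{\mathcal I}\|\le M|\mathcal I|^{1/2}+\|\eta_M(W)\|$ for every $M$, and the limit of $\|\eta_M(W)\|^2/p$ tends to zero as $M\to\infty$. Hence $|\mathcal I|/p$ is bounded away from zero w.h.p. The same holds for $\hat\nu$, because $|\mathcal A|=o(p)$. ∎

### Proof of Theorem 3

Suppose first that $P_n(\lfloor\nu p\rfloor)/p\to B_0\nu$ for all $\nu<1$. By monotonicity the convergence is uniform on compact subsets of $[0,1)$, and $P_n(k)\ge B_0k-o(p)$ uniformly in $k\le p$. By (6), $A>0$ for small $\tau$. Theorem 1 then shows that $\hat\nu$ converges to the unique minimizer of
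$$AR_\omega(\nu)-(B-B_0)\nu.$$
For $\omega=0$ this is $\Pi(\delta_G)$, which gives the two stated limits. For $G=\Phi$ and $\omega>0$ it is the minimizer of $R_\omega$. The minimum of $R_\omega$ is at least the Bayes risk $v\omega^2/(v+\omega^2)>0$, so the criterion is efficient.

Conversely, suppose that the criterion is efficient, and take $G=\Phi$. By Helly's theorem, any subsequence has a further subsequence along which $P_n(\lfloor\nu p\rfloor)/p$ converges pointwise to a nondecreasing function $\bar P(\nu)\in[0,\infty]$. It suffices to show that $\bar P(\nu)=B_0\nu$ on $(0,1)$.

Efficiency and strict convexity of $R_\omega$ give
$$\hat\nu\to\nu_\omega=\Pi\{\omega^2/(v_0+\omega^2)\}.$$
As $\omega$ ranges over $(0,\infty)$, the value $\nu_\omega$ ranges over $(0,1)$. Put $\Psi(\nu)=\bar P(\nu)-B_0\nu$. Compare the selected fit with the zero fit, and with a fit whose limiting fraction is $\nu'\in(0,1)$. Theorem 1 gives
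$$\Psi(\nu_\omega-)\le A_0\omega^2,\qquad\Psi(\nu_\omega-)\le\Psi(\nu'+)+A_0\{R_\omega(\nu')-R_\omega(\nu_\omega)\}.$$

The first inequality shows that $\bar P$ is finite on $[0,1)$. Letting $\omega\downarrow0$, it also shows that $\bar P(0+)=0$.

In the second inequality, $R_\omega'(\nu_\omega)=0$ and $J$ is smooth on $(0,1)$. Hence $|\Psi(\nu)-\Psi(\nu')|\le C(\nu-\nu')^2$ for continuity points $\nu,\nu'$ of $\bar P$ in any compact subinterval. These points are dense. Summing over finer and finer partitions shows that $\Psi$ is constant on them. Monotonicity of $\bar P$ extends this to $(0,1)$, and $\bar P(0+)=0$ makes the constant zero. ∎

### Proof of Theorem 4

Define the even functions
$$f_1=\psi K'-B_0\psi',\qquad f_2=u\chi',\qquad f_3=\psi\chi',\qquad f_4=\dot K.$$
By (5),
$$B-B_0=\frac{F(f_1)F(f_2)+F(f_3)F(f_4)}{F(\psi')F(u\chi')}.\tag{A.13}$$
For small $\tau$, the denominator and $Av$ are bounded above and away from zero, uniformly in $H$. By (1), it suffices to find the order of the numerator.

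**Part 1.** Let $\mathcal V$ be the space of bounded even measurable functions $\xi$ with $\Phi(\xi\chi)=0$. It contains the constant $1$. Put $l_j(\xi)=\Phi(\xi f_j)$, and consider the quadratic form $N=l_1l_2+l_3l_4$ on $\mathcal V$. Write $N(\cdot,\cdot)$ for its symmetric bilinear form. By (A.13), $N(1)=0$.

Take $\xi\in\mathcal V$ with $\Phi(\xi)=0$ and $|\xi|\le1$, and let $dH=(1+\xi)\,d\Phi$. Then $G(\chi)=0$, so $s_G=1$ and $dF=(1+\tau\xi)\,d\Phi$. The numerator of (A.13) becomes
$$N(1+\tau\xi)=2\tau N(1,\xi)+\tau^2N(\xi).$$

Suppose that $N(1,\cdot)$ is not identically zero. After centering, rescaling and possibly changing the sign of $\xi$, we have $N(1,\xi)>0$. The numerator is then positive and of order $\tau$, which is more than we need.

Otherwise, centering does not change $N(\xi)$. It then suffices to show that $N$ takes a positive value on $\mathcal V$. Suppose instead that $N\le0$.

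The functions $\chi,f_2,f_3$ are linearly independent. Indeed, $\chi\to\kappa$ at infinity, while $f_2$ and $f_3$ are nonzero polynomials multiplied by $w$ and $w^2$, respectively. So there is $\xi_2\in\mathcal V$ with $l_2(\xi_2)=1$ and $l_3(\xi_2)=0$. If $\xi\in\mathcal V$ and $l_2(\xi)=l_3(\xi)=0$, then
$$N(\xi_2+x\xi)=l_1(\xi_2)+x\,l_1(\xi)\le0\qquad\text{for all real }x.$$
Hence $l_1(\xi)=0$. Thus every bounded even function orthogonal to $\chi,f_2,f_3$ in $L^2(\Phi)$ is also orthogonal to $f_1$. It follows that, for some constants $a_0,a_2,a_3$,
$$\psi K'-B_0\psi'=a_0\chi+a_2u\chi'+a_3\psi\chi'.$$

Letting $u\to\infty$ gives $a_0=0$. Setting $u=0$ then gives $B_0=0$. Dividing by $\psi$, we obtain
$$K'=a_2u(2+\alpha-\alpha u^2)+a_3\chi'.$$
Since $K'$ is bounded, $a_2=0$. So $g_0$ is a multiple of $\chi'$. Since $\Phi(\psi\chi')>0$ and $B_0=0$, the multiple is zero. Then $A_0=0$, contrary to nondegeneracy.

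**Part 2.** For $K^*$ we have $K'=\psi$ and $\Phi(\dot K)=0$. Therefore $g_0=\psi$, $A_0=\Phi(\psi')/2>0$, and $B_0=\Phi(\psi^2)/\Phi(\psi')$. Efficiency follows from Theorem 3.

Moreover, $f_4=-\mu f_1$ with $\mu=\Phi(f_2)/\Phi(f_3)$. The numerator of (A.13) factors as
$$F(f_1)\{F(f_2)-\mu F(f_3)\}.$$
Both factors vanish at $\Phi$. By (6), their product is $O(\tau^2)$ uniformly in $H$.

**Part 3.** All three functions are nondegenerate. For (3) and (4) this was computed in the proof of Theorem 2, and for $K=\rho$ we have $g_0=\psi$. The upper bound follows from (6).

For the lower bound, it suffices by the proof of part 1 to show that $N(1,\cdot)$ is not identically zero on $\mathcal V$. We have $2N(1,\xi)=\Phi(\xi f)$, where
$$f=\Phi(f_2)\,\psi g_0+\big\{\Phi(f_1)f_2+\Phi(f_3)f_4-B_0\Phi(f_2)\psi'\big\}.$$
In all three cases the first term is a nonzero polynomial multiplied by $w^2$. The term in braces, like $\chi$, is a constant plus a polynomial multiplied by $w$. So $f$ is not a multiple of $\chi$, as required. ∎

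### Proof of Corollary 1

For every regular $f$,
$$\frac1n\sum_i\big|f(r_{0i}/\hat\sigma_0)-f(\epsilon_i)\big|\le C\big\{n^{-1/2}\|X(\hat\beta_0-\beta)\|+|\hat\sigma_0-1|\big\}\to0.$$
Hence $\hat B\to B$. By Theorem 1, the criterion equals $T_*+pA\,\ell(\lambda)+o_P(p)$ uniformly in $\lambda$, with $A>0$. This gives the first claim.

If $\beta=0$, then $\inf_\lambda\ell(\lambda)=0$ w.h.p. So $vJ(\hat\nu)\to0$, and hence $\hat\nu\to0$. ∎
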